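# A Short Proof of the Efficient Hold-Out Formula for Subset of Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pahikkala, Suominen, Boberg, and Salakoski showed that the hold-out predictions of sparse regularized least-squares (RLS) can be recovered in $O(|H|^3+|H|^2n)$ time from matrices stored during training. Here $H$ is the hold-out set, $n$ is the number of basis vectors, the kernel matrix is positive definite, and the regularization parameter is positive. The result is exact even when some of the held-out examples are basis vectors and must leave the model. We give a short proof in which one matrix identity, checked by multiplication, yields both the formula and the invertibility of the matrix occurring in it. The block inverse formula, the Sherman–Morrison–Woodbury formula, and determinants, on which the original proof rests, are not needed. A few more lines recover the later bound $O(\min(|H|^2n,|H|n^2))$.

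## 1 Introduction

The subject of this paper is regularized least-squares (RLS), also called kernel ridge regression (see, e.g., [1,2]). Solving it directly for $m$ training examples takes $O(m^3)$ time. The subset of regressors method, or sparse RLS, lowers this to $O(mn^2)$ by expanding the predictor over $n$ basis vectors chosen among the examples, while still fitting all $m$ labels (see, e.g., [1,3]).

To assess such a predictor by cross-validation (CV), one repeatedly needs its outputs on a set $H$ of examples that were left out of training. For standard RLS, these can be found without retraining [4,5,6]. Sparse RLS is standard RLS with a modified kernel [7], but that kernel depends on the basis vectors. A held-out basis vector therefore still influences the predictions unless the basis is changed too.

Cawley and Talbot [8] gave a leave-one-out CV (LOOCV) algorithm designed for the sparse case. Pahikkala, Suominen, Boberg, and Salakoski [9, Proposition 1] treated arbitrary hold-out sets, removing $H$ from both the training set and the basis in $O(|H|^2(|H|+n))$ time. This is the theorem we reprove. Pahikkala, Suominen, and Boberg [10] later obtained the bound $O(\min(|H|^2n,|H|n^2))$. The proof in [9] constructs the inverse of the matrix of the reduced problem. It removes basis vectors with the block inverse formula, removes examples with the Sherman–Morrison–Woodbury formula, and justifies the latter step by applying Schur's determinantal formula twice.

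Shorter arguments are known when the regressors stay fixed. One replaces the held-out labels by their own predictions and observes that the minimizer does not move (see [11,12] and, for several held-out examples, [13]). Another multiplies the reduced normal equations by the inverse of the full matrix (see, e.g., [14, Chap. 3]). Neither covers a change of basis as it stands.

We follow the idea of the second argument. Our observation is that the two expressions in the formula of [9] have a common left factor, and that this factor provides the right multiplier even when the basis changes. It turns the reduced normal equations directly into the hold-out formula, so no formula for the inverse of a reduced matrix is required. The formula and the complexity bounds are due to [9,10], and our contribution is the proof.

## 2 Sparse Regularized Least-Squares

We keep the notation of [9]. The training inputs $x_i$ are indexed by $F=\{1,\dots,m\}$, their labels form $Y\in\mathbb{R}^m$, and $K_{i,j}=k(x_i,x_j)$ is the kernel matrix. As in [9], we assume throughout that $K$ is symmetric and strictly positive definite and that the regularization parameter satisfies $\lambda>0$.

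For a matrix $M$, the submatrix with rows in $\Upsilon$ is $M_\Upsilon$, and the one with rows in $\Upsilon$ and columns in $\Omega$ is $M_{\Upsilon\Omega}$. Subscripts are applied before transposition, so $M_\Upsilon^{\mathrm T}=(M_\Upsilon)^{\mathrm T}$. A matrix product over an empty index set is zero. Time is measured in arithmetic operations.

Let $B\subseteq F$ index the $n$ basis vectors. Sparse RLS returns $h(x)=\sum_{i\in B}a_ik(x,x_i)$, where $A=(a_i)_{i\in B}$ minimizes

$$\|Y-K_B^{\mathrm T}A\|^2+\lambda A^{\mathrm T}K_{BB}A.$$

The normal equations of this strictly convex problem are

$$PA=K_BY,\qquad P=K_BK_B^{\mathrm T}+\lambda K_{BB}. \tag{1}$$

To solve them for many values of $\lambda$, one computes a Cholesky factorization and an eigendecomposition with orthogonal $V$,

$$K_{BB}=CC^{\mathrm T},\qquad C^{-1}K_BK_B^{\mathrm T}(C^{-1})^{\mathrm T}=V\Lambda V^{\mathrm T},$$

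and sets $Q=(C^{-1})^{\mathrm T}V$ and $\widetilde\Lambda=(\Lambda+\lambda I)^{-1}$. Thus $Q$ is invertible, and $\widetilde\Lambda$ is diagonal with positive diagonal entries. By construction $Q^{\mathrm T}PQ=\Lambda+\lambda I$, so $\widetilde\Lambda Q^{\mathrm T}P$ is the inverse of $Q$:

$$Q\widetilde\Lambda Q^{\mathrm T}P=I. \tag{2}$$

Training stores the matrices

$$K_B,\quad \Lambda,\quad Q,\quad K_B^{\mathrm T}Q,\quad K_BY,\quad Q^{\mathrm T}K_BY. \tag{3}$$

None of them depends on $\lambda$. With the usual $O(n^3)$ count for the two decompositions, they are obtained from $K_B$ and $Y$ in $O(mn^2)$ time.

## 3 Fast Computation of Hold-Out Predictions for Sparse RLS

Let $H\subseteq F$ be a nonempty hold-out set and $\overline H=F\setminus H$. Let $E\subseteq H\cap B$ index the basis vectors to be removed, and let $L=B\setminus E$ index those that remain. The setting of [9] is $E=H\cap B$, and allowing a smaller $E$ makes no difference to the proof.

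Denote by $h_{\overline H}$ the predictor trained on the examples $\overline H$ with the basis $L$. By (1), applied to this smaller problem, its outputs on the held-out inputs $X_H$ are

$$h_{\overline H}(X_H)=K_{HL}G^{-1}K_{L\overline H}Y_{\overline H}, \tag{4}$$

where

$$G=K_{L\overline H}K_{\overline HL}+\lambda K_{LL}=P_{LL}-K_{LH}K_{HL}. \tag{5}$$

The first expression in (5) shows that $G$ is positive definite. So is $Q_E\widetilde\Lambda Q_E^{\mathrm T}$, because the rows of $Q$ are linearly independent.

**Proposition 1** (Pahikkala et al. [9])**.** *Let $K$ be positive definite, let $\lambda>0$, and let $H$ and $E\subseteq H\cap B$ be as above. Define*

$$
\begin{aligned}
U&=(K_B^{\mathrm T}Q)_H-K_{HE}Q_E,\\
Z&=Q^{\mathrm T}K_BY-Q_E^{\mathrm T}(K_BY)_E-(Q^{\mathrm T}K_B)_{BH}Y_H+Q_E^{\mathrm T}K_{EH}Y_H,\\
J&=U\widetilde\Lambda U^{\mathrm T}-U\widetilde\Lambda Q_E^{\mathrm T}(Q_E\widetilde\Lambda Q_E^{\mathrm T})^{-1}Q_E\widetilde\Lambda U^{\mathrm T},\\
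R&=U\widetilde\Lambda Z-U\widetilde\Lambda Q_E^{\mathrm T}(Q_E\widetilde\Lambda Q_E^{\mathrm T})^{-1}Q_E\widetilde\Lambda Z.
\end{aligned}
$$

*Then $I-J$ is invertible and*

$$h_{\overline H}(X_H)=(I-J)^{-1}R. \tag{6}$$

*Given the stored matrices (3), this expression can be evaluated in $O(|H|^2(|H|+n))$ time.*

*Proof.* We establish (6) first and count the operations afterwards. The definitions of $U$ and $Z$ just delete the indices in $E$ from sums over $B$ and the indices in $H$ from sums over $F$:

$$U=K_{HL}Q_L,\qquad Z=Q_L^{\mathrm T}(K_LY-K_{LH}Y_H)=Q_L^{\mathrm T}K_{L\overline H}Y_{\overline H}.$$

Put $S=U\widetilde\Lambda Q_E^{\mathrm T}(Q_E\widetilde\Lambda Q_E^{\mathrm T})^{-1}$ and $T=(U-SQ_E)\widetilde\Lambda$, so that

$$J=TU^{\mathrm T},\qquad R=TZ,\qquad TQ_E^{\mathrm T}=0.$$

The last equality lets us extend a sum over $L$ to a sum over $B$, after which (2) applies:

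$$TQ_L^{\mathrm T}P_{LL}=TQ^{\mathrm T}P_{BL}=(K_{HL}Q_L-SQ_E)\widetilde\Lambda Q^{\mathrm T}P_{BL}=K_{HL}I_{LL}-SI_{EL}=K_{HL}.$$

Subtracting $TQ_L^{\mathrm T}K_{LH}K_{HL}=JK_{HL}$ and using (5), we obtain

$$\boxed{\,TQ_L^{\mathrm T}\,G=(I-J)K_{HL}.\,} \tag{7}$$

Multiplied from the right by $G^{-1}K_{L\overline H}Y_{\overline H}$, this reads $R=(I-J)\,h_{\overline H}(X_H)$. Multiplied from the right by $G^{-1}K_{LH}$, it reads $J=(I-J)K_{HL}G^{-1}K_{LH}$, and adding $I-J$ to both sides gives

$$I=(I-J)(I+K_{HL}G^{-1}K_{LH}). \tag{8}$$

Hence $I-J$ is invertible and (6) holds.

For the cost, note that $|E|\le\min(|H|,n)$. The vector $Z$ needs only matrix-vector products and takes $O(|H|n)$ time. Since $\widetilde\Lambda$ is diagonal, $U$, $S$, and $T$ take $O(|H|(|E|+1)n)$ time, including the inversion of order $|E|$. Forming $J=TU^{\mathrm T}$ and $R=TZ$ takes $O(|H|^2n)$ time, and solving for (6) takes $O(|H|^3)$. □

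The multiplier has a simple meaning. The rows of $U-SQ_E$ are the rows of $U$ made orthogonal to those of $Q_E$ in the inner product given by $\widetilde\Lambda$. This is the familiar partialling out of regression analysis [15]. The orthogonality is what allows the factorization (2) of the full problem to act on the reduced one.

The above proof shares with [9] the setup and the rewriting of $U$ and $Z$. The two displays ending in (7) and the two multiplications after them replace the rest of the correctness argument of [9], namely:

- the block inverse expression for $(P_{LL})^{-1}$;
- the Sherman–Morrison–Woodbury expansion of $G^{-1}$;
- the auxiliary block matrix and the two determinant arguments for invertibility;
- the substitution of both inverses into (4) and the simplification of the result.

Equation (8) is a special case of the Woodbury identity (compare [13] for a fixed basis), but here it is a consequence rather than a tool. Using the label replacement argument of [11,12,13] in the proof of [9] would remove the expansion of $G^{-1}$. One would still have to express $(P_{LL})^{-1}$ through the stored matrices and prove that $I-J$ is invertible, and (7) makes separate arguments for both unnecessary.

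The factor $T$ also gives the sharper bound of [10], by the standard push-through argument (see, e.g., [16]). We refer to [10] only for its stated result and have not compared its proof with ours line by line.

**Corollary 1.** *Under the assumptions of Proposition 1, and given the matrices (3), the predictions $h_{\overline H}(X_H)$ can be computed in $O(\min(|H|^2n,|H|n^2))$ time.*

*Proof.* For $|H|\le n$, this is Proposition 1. For $|H|>n$, we use

$$(I-J)T=T(I-U^{\mathrm T}T).$$

If $(I-U^{\mathrm T}T)v=0$, then $(I-J)Tv=0$, so $Tv=0$ and $v=U^{\mathrm T}Tv=0$. The $n\times n$ system $(I-U^{\mathrm T}T)w=Z$ therefore has a unique solution. It satisfies $(I-J)Tw=TZ=R$, and hence $h_{\overline H}(X_H)=Tw$. Computing $U$, $Z$, $T$, $U^{\mathrm T}T$, $w$, and $Tw$ takes $O(|H|n^2)$ time. □

The CV bounds follow by summing over the folds. For $N$ folds of size $O(m/N)$, Proposition 1 gives $O(m^3/N^2+m^2n/N)$, which is $O(mn)$ for LOOCV. Corollary 1 gives $O(\min(m^2n/N,\,mn^2))$. These are also the costs of trying each further value of $\lambda$, because the matrices (3) can be reused.

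## 4 Conclusion

We have reproved the hold-out theorem of [9] under its original assumptions, with the same formula, stored matrices, and running time, and with held-out basis vectors removed from the model. The formula is the system of reduced normal equations multiplied from the left by $TQ_L^{\mathrm T}$. The identity (7) expressing this also shows that the resulting system has a unique solution, and the same factor $T$ leads to the bound of [10] for large hold-out sets.
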